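# $L_{2/3}$ regularization: a short convergence proof for iterative thresholding by cube roots

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Ye (2015) proved that, under a condition on the step size, the iterative thresholding algorithm for $L_{2/3}$ regularization converges to a local minimizer with an explicit linear rate. We give a short, self-contained proof with the same hypotheses and the same rate. The idea is to work with the cube roots of the coordinates, in which the objective is a polynomial. One algebraic identity then makes the iteration a contraction once its support has settled, and the ordinary second derivative test shows that the limit is a strict local minimizer.

*Keywords:* $L_{2/3}$ regularization, Iterative thresholding algorithm, Change of variables, Local minimizer, Linear convergence

## 1. Introduction

Given $A\in\mathbb R^{m\times N}$, $y\in\mathbb R^m$ and $\lambda>0$, the $L_{2/3}$ regularization problem is

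$$\min_{x\in\mathbb R^N}\Big\{C_\lambda(x)=\|Ax-y\|_2^2+\lambda\sum_{i=1}^N|x_i|^{2/3}\Big\}.\tag{1}$$

Following the work of Xu et al. [1] on the exponent $1/2$, Cao et al. [2] found a closed thresholding formula for the exponent $2/3$. The resulting iteration is called the $L_{2/3}$ algorithm. Zhang and Ye [3, Theorems 3 and 4], building on the analysis of the exponent $1/2$ in [4], answered two questions about it:

(i) when do the iterates converge to a local minimizer of (1);

(ii) at what rate do they converge?

Their proof describes the set of limit points and shows that it is a single point. It then proves local minimality by estimates on and off the support, and treats the rate separately. The other closest treatment is that of Zeng et al. [5], for a wider class of penalties. There convergence rests on a Kurdyka–Łojasiewicz (KL) inequality and the theorem of Attouch et al. [6], a route also taken in the recent paper [7]. The KL route gives convergence to a stationary point under weaker hypotheses, but local minimality and the rate need further arguments. In [5, Theorem 2] and in Hu et al. [8, Theorem 3.2], local minimality comes from a second order argument on the support, a growth estimate for the penalty off the support, and control of the interaction between the two.

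Our contribution is a simpler proof of both theorems of [3]. After the substitution $x_i=w_i^3$, the objective is a polynomial whose Hessian at the limit is block diagonal and positive definite. Thus local minimality needs no growth estimate, no bound on the gradient off the support, and no cross terms. The same substitution gives a Lipschitz bound for nonzero thresholded values, whatever their signs. A single inequality then yields convergence and both rate estimates, without sign identification, subsequences or a KL inequality.

Several ingredients are known. Lemma 2 is the standard descent and jump argument [1, 4, 5, 9]. The contraction estimate is a two-index form of those in [3, Theorem 4]. They are derived there from the mean value theorem after convergence has been proved, whereas we use contraction to prove convergence. The scalar cube substitution underlies the formula of [2]. Ramlau and Zarzer [10] used a power substitution in the whole functional to construct a minimization method, and related parametrizations appear in [11, 12]. Here we use the substitution to analyze the thresholding iteration itself. No result of these papers is assumed below.

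Section 2 defines the algorithm and proves two lemmas. Sections 3 and 4 answer (i) and (ii), and Section 5 concludes. Appendix A checks that our definition of the algorithm covers the closed formula.

We use the following notation. The support of $x$ is $\operatorname{supp}(x)=\{i:x_i\ne0\}$, and $A_i$ is the $i$-th column of $A$. For an index set $I$ with complement $I^c$, we write $x_I$ and $A_I$ for the entries and columns indexed by $I$. The identity matrix is $\mathbf E$, and $\sigma_{\min}$ is the least singular value. Cube roots are real, and powers of vectors are taken entrywise.

## 2. Iterative thresholding algorithm

Throughout, $\mu\in(0,\|A\|_2^{-2})$ is the step size and $\kappa=\lambda\mu/3$.

### 2.1. The thresholding function

For $t\in\mathbb R$, let $h(t)$ be a global minimizer of

$$u\mapsto (u-t)^2+\lambda\mu|u|^{2/3}.\tag{2}$$

Ties may be broken in any way. The closed formula of [2, 3] is one such choice (Appendix A). Putting $u=w^3$ and dropping the constant $t^2$ turns (2) into

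$$p_t(w)=w^6-2tw^3+3\kappa w^2.$$

**Lemma 1.** (1) If $h(t)=a^3\neq0$, then

$$t=a^3+\frac{\kappa}{a}\qquad\text{and}\qquad a^4\ge\kappa.\tag{3}$$

(2) If $h(t)$ and $h(s)$ are both nonzero, then $|h(t)-h(s)|\le\frac32|t-s|$.

**Proof.** (1) The equation is $p_t'(a)=0$. Substituting it into $p_t(a)\le p_t(0)=0$ gives $a^2(\kappa-a^4)\le0$.

(2) Write $h(t)=a^3$ and $h(s)=b^3$. By (3),

$$t-s=(a^3-b^3)\Big(1-\frac{\kappa}{ab(a^2+ab+b^2)}\Big).$$

The denominator is negative if $ab<0$, and is at least $3a^2b^2\ge3\kappa$ if $ab>0$. In both cases the second factor is at least $2/3$. ∎

### 2.2. The $L_{2/3}$ algorithm

Starting from any $x^{(0)}\in\mathbb R^N$, the algorithm computes

$$x_i^{(n+1)}=h\big([B_\mu(x^{(n)})]_i\big),\qquad B_\mu(z)=z-\mu A^T(Az-y).\tag{4}$$

**Lemma 2.** There are an index set $I$ and an integer $n_0\ge 1$ such that $\operatorname{supp}(x^{(n)})=I$ for all $n\ge n_0$.

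**Proof.** By (2) and (4), $x^{(n+1)}$ minimizes $\|x-B_\mu(x^{(n)})\|_2^2+\lambda\mu\sum_i|x_i|^{2/3}$. Compare it with $x=x^{(n)}$ and expand the squares. With $d_n=x^{(n+1)}-x^{(n)}$, this gives

$$\mu C_\lambda(x^{(n)})-\mu C_\lambda(x^{(n+1)})\ge\|d_n\|_2^2-\mu\|Ad_n\|_2^2\ge(1-\mu\|A\|_2^2)\|d_n\|_2^2.$$

Since $C_\lambda\ge0$, it follows that $d_n\to0$. For $n\ge1$, every nonzero entry of $x^{(n)}$ has modulus at least $\kappa^{3/4}$ by (3). A change of support therefore forces $\|d_n\|_2\ge\kappa^{3/4}$, which happens only finitely often. ∎

**Remark 1.** By the same lower bound, every limit point of $\{x^{(n)}\}$ has support $I$. Hence $I$ is the index set in the hypothesis of [3, Theorem 3].

## 3. Convergence of the $L_{2/3}$ algorithm

Let $I$ and $n_0$ be as in Lemma 2, and put

$$\sigma=\sigma_{\min}(A_I^TA_I),\qquad \rho_0=\tfrac32(1-\mu\sigma).$$

The next statement is [3, Theorem 3], with the added conclusion that the minimizer is strict.

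**Theorem 1.** Let $\lambda>0$ and $\mu\in(0,\|A\|_2^{-2})$, and let $\{x^{(n)}\}$ be generated by (4). If

$$3\mu\sigma>1,\tag{5}$$

then

(1) $\{x^{(n)}\}$ converges to a point $x^*$;

(2) $x^*$ is a strict local minimizer of $C_\lambda$ on $\mathbb R^N$.

**Proof.** (1) The eigenvalues of the symmetric matrix $\mathbf E-\mu A_I^TA_I$ lie in $(0,1-\mu\sigma]$, and (5) gives $0<\rho_0<1$. For $n,k\ge n_0$, all iterates below have support $I$. Applying Lemma 1(2) to each coordinate in $I$, we get

$$\|x^{(n+1)}-x^{(k+1)}\|_2\le\tfrac32\big\|(\mathbf E-\mu A_I^TA_I)(x_I^{(n)}-x_I^{(k)})\big\|_2\le\rho_0\|x^{(n)}-x^{(k)}\|_2.\tag{6}$$

Taking $k=n-1$ shows that the steps decrease geometrically. So the sequence is Cauchy and has a limit $x^*$.

(2) Write $x^*=a^3$ with $a\in\mathbb R^N$, and let $r=A^T(Ax^*-y)$. For $i\notin I$ we have $a_i=0$. For $i\in I$, apply (3) to (4) and let $n\to\infty$. This gives $a_i^4\ge\kappa$ and $a_i^3-\mu r_i=a_i^3+\kappa/a_i$, that is,

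$$9a_i^4\ge3\lambda\mu,\qquad 3a_ir_i=-\lambda\qquad(i\in I).\tag{7}$$

The map $w\mapsto w^3$ is a homeomorphism of $\mathbb R^N$. It therefore suffices to show that $a$ is a strict local minimizer of the polynomial

$$P(w)=C_\lambda(w^3)=\|Aw^3-y\|_2^2+\lambda\|w\|_2^2.$$

We have $\frac12\partial_iP(w)=3w_i^2A_i^T(Aw^3-y)+\lambda w_i$. At $w=a$ this equals $a_i(3a_ir_i+\lambda)$, which is zero for every $i$. Differentiating again and using (7), we find for all $v\in\mathbb R^N$

$$\begin{aligned}
\tfrac12v^T\nabla^2P(a)v&=\Big\|\sum_{i\in I}3a_i^2v_iA_i\Big\|_2^2+\sum_{i=1}^N(6a_ir_i+\lambda)v_i^2\\
&\ge\lambda(3\mu\sigma-1)\|v_I\|_2^2+\lambda\|v_{I^c}\|_2^2.
\end{aligned}$$

By (5) the Hessian is positive definite, and the second derivative test finishes the proof. ∎

**Remark 2.** If $I$ is empty, then $\sigma$ is undefined and no condition is needed. The iterates are eventually $0$, and $\nabla P(0)=0$ and $\nabla^2P(0)=2\lambda\mathbf E$ give the same conclusions.

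## 4. Linear convergence rate

Both estimates of [3, Theorem 4] are already contained in (6).

**Theorem 2.** Under the hypotheses of Theorem 1, we have $0<\rho_0<1$, and for all $n>n_0$,

(1) $\|x^{(n+1)}-x^*\|_2\le\rho_0\|x^{(n)}-x^*\|_2$;

(2) $\|x^{(n+1)}-x^{(n)}\|_2\le\rho_0\|x^{(n)}-x^{(n-1)}\|_2$.

**Proof.** The bounds on $\rho_0$ were shown above. In (6), let $k\to\infty$ for the first estimate and take $k=n-1$ for the second. ∎

## 5. Conclusion

We have recovered the convergence and rate theorems of Zhang and Ye, with their hypotheses and constants, from two short lemmas and elementary calculus. Their condition $3\mu\sigma>1$ is used twice: it makes the tail of the iteration contract, and it makes the Hessian of $C_\lambda(w^3)$ positive definite at the cube root of the limit.

## Appendix A. The closed thresholding formula

The proofs above use only that $h(t)$ minimizes (2). For completeness, we verify that the formula of Cao et al. [2] has this property. It reads

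$$h(t)=\begin{cases}\operatorname{sign}(t)\left(\dfrac{\Phi+\sqrt{2|t|/\Phi-\Phi^2}}{2}\right)^3,&|t|>\tau,\\[2mm]0,&|t|\le\tau,\end{cases}$$

where $\tau=\frac{\sqrt[4]{48}}{3}(\lambda\mu)^{3/4}=2\kappa^{3/4}$ and

$$\Phi=\tfrac{2}{\sqrt3}(\lambda\mu)^{1/4}\Big(\cosh\big(\tfrac13\operatorname{arccosh}\big(\tfrac{27}{16}(\lambda\mu)^{-3/2}t^2\big)\big)\Big)^{1/2}.$$

(The factor $|t|$ under the square root is missing from Eq. (4) in our copy of [3].)

By symmetry, assume $t\ge0$. In $p_t(w)=w^2(w^4-2tw+3\kappa)$, the second factor has minimum $3\kappa-3(t/2)^{4/3}$. Hence $0$ minimizes $p_t$ exactly when $t\le\tau$.

Now let $t>\tau$. The minimum of $p_t$ is negative, so it is attained at some $w>0$. The argument of $\operatorname{arccosh}$ exceeds $3\sqrt3/4>1$, and the identity $\cosh3\theta=4\cosh^3\theta-3\cosh\theta$ gives $\Phi^6-4\kappa\Phi^2=t^2$. Therefore

$$\frac{p_t'(w)}{6w}=w^4-tw+\kappa=\Big(w^2-\Phi w+\frac{\Phi^2}{2}-\frac{t}{2\Phi}\Big)\Big(w^2+\Phi w+\frac{\Phi^2}{2}+\frac{t}{2\Phi}\Big).$$

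The last factor is positive for $w>0$. So the first factor changes from negative to positive at the minimizer, which must be its larger root $\frac12\big(\Phi+\sqrt{2t/\Phi-\Phi^2}\big)$. Cubing gives the formula.
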